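# Exact Line Search Versus Every Fixed Step Size for Distributed Dual Linear SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed solvers for the dual of linear support vector machines (SVMs) combine the updates of $K$ machines using either a fixed step size or an exact line search. The line search is optimal for one iteration, but the two runs then separate, and existing analyses compare only their worst-case or asymptotic rates. This paper compares the runs themselves. On every unconstrained convex quadratic, from every starting point and after any number of iterations, we prove that exact line search is at least as accurate as the best fixed step size chosen in hindsight. It therefore halves the iteration count of averaging up to an additive logarithm, and we also obtain the sharp constant in its sublinear rate. With box constraints, started near a nondegenerate solution, line search trails averaging by at most one iteration. It trails any other safe fixed step by at most two iterations and a factor $(K-1)^2$ in the objective gap. An SVM with two instances shows that no such comparison holds from arbitrary starting points.

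## 1. Introduction

When training data are spread over several machines, the time needed to fit a model depends heavily on the number of communication rounds. For linear SVM with instances $(\boldsymbol x_i,y_i)\in\mathbf R^n\times\{-1,1\}$, $i=1,\dots,l$, and parameter $C>0$, many distributed solvers work on the dual problem

$$\min_{\boldsymbol\alpha\in[0,U]^l}\quad f(\boldsymbol\alpha)\equiv\tfrac12\boldsymbol\alpha^T\bar Q\boldsymbol\alpha-\mathbf 1^T\boldsymbol\alpha. \tag{1}$$

Here $\bar Q=Q+sI$ and $Q_{i,j}=y_iy_j\boldsymbol x_i^T\boldsymbol x_j$. The hinge loss (L1-SVM) gives $(s,U)=(0,C)$, and the squared hinge loss (L2-SVM) gives $(s,U)=(1/(2C),\infty)$.

In each round, every machine solves a sub-problem in its own variables, and the combined direction is multiplied by a step size. DSVM-AVE (Pechyony et al., 2011) and DisDCA (Yang, 2013) fix this step in advance. Lee & Roth (2015) observed that the step minimizing $f$ along the direction costs only $O(1)$ extra communication. Their Corollary 2.3 says that this choice converges at least as fast as backtracking. Its proof compares one step from a common point, which shows that exact line search inherits the competitor's worst-case factor.

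That argument does not say which method is ahead on a given problem after two or more iterations. Exact line search is known to zigzag, and a greedy step can enlarge error components that are expensive to remove later. Indeed, we show that the greedier rule of optimizing one step size per machine can be arbitrarily slower than averaging. This raises a question: *can a fixed step size, tuned to the data, the starting point and the iteration budget, ever finish ahead of the optimal step size?*

In this work, we show that it cannot if the bounds are inactive. The proof exchanges a run of $t$ equal steps for one exact step followed by $t-1$ equal steps, keeping the product of the steps unchanged. We then extend the comparison, with a small loss, to a neighborhood of a nondegenerate solution of (1). The extension must handle variables that approach their bounds without reaching them, and steps that are cut short by feasibility. Far from the solution, both averaging and backtracking can win by an unbounded factor.

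Section 2 states the algorithms and the comparison theorems, and Section 3 relates them to earlier results. The counterexamples are in Section 4, and Section 5 concludes. The proof for the constrained case is in the supplementary materials.

## 2. Exact Line Search Versus Fixed Step Sizes

We write $\|\boldsymbol u\|_A^2=\boldsymbol u^TA\boldsymbol u$ and $x_+=\max(x,0)$. For index sets $F$ and $B$, the corresponding sub-vectors and sub-matrices are $\boldsymbol u_F$ and $A_{F,B}$, with $A_F\equiv A_{F,F}$. The gap of a point is $G(\boldsymbol\alpha)\equiv f(\boldsymbol\alpha)-f(\boldsymbol\alpha^*)$, where $\boldsymbol\alpha^*$ is a solution.

### 2.1. Algorithms

Fix a positive definite matrix $H$ and a number $L\ge1$ with $\bar Q\preceq LH$. The methods we compare iterate $\boldsymbol\alpha^{t+1}=\boldsymbol\alpha^t+\eta_t\Delta\boldsymbol\alpha^t$, where

$$\Delta\boldsymbol\alpha^t=\operatorname*{arg\,min}_{\boldsymbol d:\ \boldsymbol\alpha^t+\boldsymbol d\in[0,U]^l}\ \nabla f(\boldsymbol\alpha^t)^T\boldsymbol d+\tfrac12\|\boldsymbol d\|_H^2. \tag{2}$$

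Let $\tilde Q$ be $Q$ with all entries linking different machines set to zero. Lee & Roth (2015) use $H=\tilde Q+(s+\tau)I$ with a damping parameter $\tau\ge0$, and $L=K$ is valid by the Cauchy–Schwarz inequality. DisDCA uses $H=K\tilde Q+sI$, for which $L=1$.

**Exact line search:** The step $\eta_t$ minimizes $f(\boldsymbol\alpha^t+\eta\Delta\boldsymbol\alpha^t)$ over feasible $\eta\ge0$. We call it *truncated* if it is smaller than the unconstrained minimizer $\eta_t^*\in(0,\infty]$. The gap after $t$ iterations is denoted by $G_t$.

**Fixed step size:** Here $\eta_t\equiv\eta$, with the same $H$ and $\boldsymbol\alpha^0$. The gap after $t$ iterations is denoted by $G_t(\eta)$. The choice $\eta=1/L$ gives DSVM-AVE (up to damping) for the first matrix above and DisDCA for the second.

Comparing the solution of (2) with $\boldsymbol d=\mathbf 0$ in its optimality condition gives

$$-\nabla f(\boldsymbol\alpha^t)^T\Delta\boldsymbol\alpha^t\ge\|\Delta\boldsymbol\alpha^t\|_H^2\ge\|\Delta\boldsymbol\alpha^t\|_{\bar Q}^2/L. \tag{3}$$

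All steps in $[0,1]$ are feasible. Hence every exact step is at least $1/L$, and no step in $[0,\min(1,2/L)]$ increases $f$.

### 2.2. Convergence Analysis

Our results rest on the following exchange inequality. In it, $a$ plays the role of the exact step and $\eta$ that of the fixed step.

**Lemma 2.1** *Let $t\ge2$ and $a,\eta>0$. Define $\zeta>0$ and $\omega$ by*

$$a\zeta^{t-1}=\eta^t,\qquad \omega=a(1-\eta/a)^t(1-\zeta/a)^{t-1}.$$

*Then $\omega$ and $\eta-\zeta$ have the sign of $a-\eta$. For all $\lambda>0$,*

$$(1-\eta\lambda)^{2t}-(1-a\lambda)^2(1-\zeta\lambda)^{2t-2}\ge2\omega\lambda(1-a\lambda), \tag{4}$$

*and the inequality is strict if $\eta\ne a$. If $a\le1$, then also*

$$(1-\eta)_+^t-(1-a)(1-\zeta)_+^{t-1}\ge\omega. \tag{5}$$

**Proof:** Write $\eta=ar^{t-1}$ and $\zeta=ar^t$ with $r>0$. The sign statements follow. If $r=1$, both sides of (4) and (5) vanish, so assume $r\ne1$. Put

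$$x=r(1-\eta\lambda),\qquad y=1-\zeta\lambda,\qquad P=(1-\eta\lambda)^t,\qquad R=(1-a\lambda)y^{t-1}.$$

Note that $y-x=1-r$ does not depend on $\lambda$. We have

$$y^t-R=(a-\zeta)\lambda y^{t-1}=a\lambda(1-r)\sum_{j=0}^{t-1}(ry)^{t-1-j}y^j,$$

$$y^t-P=(\eta-\zeta)\lambda\sum_{j=0}^{t-1}(x/r)^jy^{t-1-j}=a\lambda(1-r)\sum_{j=0}^{t-1}(ry)^{t-1-j}x^j.$$

Subtracting and factoring $y-x$ out of each $y^j-x^j$ gives $P-R=\lambda S(\lambda)$, where

$$S(\lambda)=a(1-r)^2\sum_{i=0}^{t-2}c_ix^iy^{t-2-i},\qquad c_i=1+r+\dots+r^{t-2-i}.$$

Let $W(\lambda)=y^{t-1}S(\lambda)$. Since $R=0$ at $\lambda=1/a$, we have $W(1/a)=\omega$. From $P^2-R^2=(P-R)^2+2R(P-R)$ we get

$$P^2-R^2-2\omega\lambda(1-a\lambda)=\lambda^2S(\lambda)^2+2\lambda(1-a\lambda)\bigl(W(\lambda)-W(1/a)\bigr). \tag{6}$$

We show that the last term is nonnegative. Let $\mathcal I$ be the closed interval between $1/\eta$ and $1/\zeta$. The function $W$ is a homogeneous polynomial in $(x,y)$ of odd degree with nonnegative coefficients, and both $x$ and $y$ decrease with $\lambda$. Thus $W$ is positive and decreasing to the left of $\mathcal I$, and negative and decreasing to the right. On $\mathcal I$ we have $xy\le0$, so $|x|+|y|=|1-r|$. Since $c_i\le c_0$, it follows that on $\mathcal I$,

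$$|W(\lambda)|\le a(1-r)^2c_0|y|^{t-1}(|x|+|y|)^{t-2}\le ac_0|1-r|^{2t-1}=|W(1/\eta)|.$$

There are two cases.

- If $r<1$, then $1/a<1/\eta<1/\zeta$. The function $W$ decreases on $(0,1/\eta]$ and is at most $W(1/\eta)$ afterwards.
- If $r>1$, then $1/\zeta<1/\eta<1/a$. The function $W$ decreases on $[1/\eta,\infty)$ and is at least $W(1/\eta)$ before.

In both cases, $W(\lambda)-W(1/a)$ has the sign of $1-a\lambda$. The last term of (6) is therefore positive unless $\lambda=1/a$. At that point $S\ne0$ because $\omega\ne0$. This proves (4) with strict inequality.

For (5), first let $r<1$. Then $\lambda=1\le1/a$ lies to the left of $\mathcal I$, where $S>0$ and $0<y<1$. The left side of (5) equals $S(1)\ge W(1)\ge\omega$. Now let $r>1$, so that $\omega<0$. If $\zeta\ge1$, the left side is nonnegative. If $\zeta<1$, then $\lambda=1$ again lies to the left of $\mathcal I$, and the left side equals $S(1)>0$. ■

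We first apply the lemma with the bounds removed. Let $f$ be any convex quadratic with Hessian $\bar Q$ and a minimizer $\boldsymbol\alpha^*$. Expand $\boldsymbol\alpha^0-\boldsymbol\alpha^*=\sum_i\xi_i\boldsymbol v_i$ in $H$-orthonormal eigenvectors of $H^{-1}\bar Q$, with eigenvalues $\lambda_i\in[0,L]$. With $\nu_i=\lambda_i\xi_i^2/2$, the gap after steps $\eta_0,\dots,\eta_{t-1}$ is

$$\sum_i\nu_i\prod_{j<t}(1-\eta_j\lambda_i)^2. \tag{7}$$

Terms with $\lambda_i=0$ vanish and are omitted.

**Theorem 2.2** *Without bounds, $G_t\le G_t(\eta)$ for every $\boldsymbol\alpha^0$, every $t\ge1$ and every $\eta>0$. Equality holds only if the two runs have the same first $t$ iterates.*

**Proof:** We use induction on $t$, for all starting points and all $\eta$ at once. We may assume $G_0>0$. The case $t=1$ holds because (7) is then strictly convex in the step. By (7), the first exact step $a$ satisfies

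$$\sum_i\nu_i\lambda_i(1-a\lambda_i)=0. \tag{8}$$

For $t\ge2$, multiply (4) at $\lambda_i$ by $\nu_i$ and sum over $i$. The right side vanishes by (8), so

$$G_t(\eta)\ge\sum_i\nu_i(1-a\lambda_i)^2(1-\zeta\lambda_i)^{2t-2}.$$

The last sum is the gap after $t-1$ steps of size $\zeta$ from the first line search iterate. By induction it is at least $G_t$. Equality forces $\eta=a=\zeta$, and the remaining iterates then agree by induction. ■

The theorem extends to no other schedule of positive steps. A schedule containing two different values $h$ and $h'$ solves exactly any problem whose eigenvalues are $1/h$ and $1/h'$. If both components are present initially, every exact step lies strictly between $h$ and $h'$, so line search never terminates.

Because $\eta$ may depend on $t$, Theorem 2.2 gives a speedup on each individual problem.

**Corollary 2.3** *Without bounds, for all integers $t\ge1$ and $0\le j\le t$,*

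$$G_t\le G_{2t-j}(1/L)+e^{-2j}G_0.$$

*Hence, if the step $1/L$ reaches a gap $\epsilon<G_0$ in $T$ iterations, line search reaches $2\epsilon$ in $T/2+O(1+\log(G_0/\epsilon))$ iterations, with an absolute constant.*

**Proof:** Take $\eta=(2-j/t)/L$, so that $\eta L\ge1$. If $\eta\lambda\le1$, Bernoulli's inequality gives $0\le1-\eta\lambda\le(1-\lambda/L)^{\eta L}$. If $1/\eta<\lambda\le L$, then $(1-\eta\lambda)^{2t}\le(1-j/t)^{2t}\le e^{-2j}$. Insert these bounds in (7) and apply Theorem 2.2. For the last claim, take $j=\lceil\frac12\log(G_0/\epsilon)\rceil$ and $t=\max(j,\lceil(T+j)/2\rceil)$. ■

**Corollary 2.4** *Fix $p,D>0$ and $L$. Over all unconstrained problems and starting points with $\lambda_i\le L$ and $\sum_i\nu_i\lambda_i^{-p}\le D$,*

$$\sup G_t=(1+o(1))\,D\left(\frac{pL}{4et}\right)^p\qquad\text{as }t\to\infty.$$

*For $p=1$, this is the sharp rate $L\|\boldsymbol\alpha^0-\boldsymbol\alpha^*\|_H^2/(8et)$.*

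**Proof:** Use the step of the preceding proof with $j=\lceil p\log t\rceil$. Theorem 2.2 gives

$$G_t\le D\max_{0\le\lambda\le L}\lambda^p(1-\eta\lambda)^{2t}\le D\max\left\{\Bigl(\frac p{2e\eta t}\Bigr)^p,\ L^pt^{-2p}\right\},$$

and $\eta\to2/L$. For the lower bound, we use the classical zigzag with eigenvalues $\mu=pL/(4t)$ and $L$. Choose the weights so that $\nu_1\mu=\nu_2L$ and $\nu_1\mu^{-p}+\nu_2L^{-p}=D$. By (8), every step equals $2/(L+\mu)$. Therefore

$$G_t\ge\nu_1\left(\frac{L-\mu}{L+\mu}\right)^{2t}=(1+o(1))D\mu^pe^{-p}.\qquad■$$

We now restore the bounds. Let $B=\{i:\alpha_i^*\in\{0,U\}\}$ and let $F$ be its complement. We call $\boldsymbol\alpha^*$ *nondegenerate* if

- (a) $\nabla f(\boldsymbol\alpha^*)_i\ne0$ for all $i\in B$;
- (b) $\bar Q_F$ is positive definite;
- (c) $(\bar Q-H)_{F,B}=(\bar Q-H)_FZ$ for some matrix $Z$.

A fixed step $\eta>0$ is *safe* if its first $t$ iterates are feasible and have gaps at most $G_0$. By (3), every $\eta\le\min(1,2/L)$ is safe.

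**Theorem 2.5** *Let $\boldsymbol\alpha^*$ be a nondegenerate solution of (1). There are $c,\bar\epsilon>0$, depending only on the problem, $H$ and $L$, such that the following holds. Let $\boldsymbol\alpha^0$ be feasible with $G_0\le\bar\epsilon$, and put $\theta=1+c\sqrt{G_0}$. For every $t\ge1$ and every safe $\eta$:*

1. *If $\boldsymbol\alpha_B^0=\boldsymbol\alpha_B^*$, then $G_t\le G_t(\eta)$.*
2. *If $\eta\le1/L$, or none of the first $t$ exact steps is truncated, then $G_t\le\theta\,G_t(\eta)$.*
3. *At most one exact step is ever truncated, and in all cases $G_{t+1}\le\theta\max\{1,(L-1)^2\}\,G_t(\eta)$.*

*In parts 2 and 3, one more iteration on the left side removes the factor $\theta$.*

This is not a direct consequence of Theorem 2.2. A step below one leaves the variables in $B$ short of their bounds. Their contribution to the gap is linear in the error, and it affects every later step size. Inequality (5) shows that the same $\zeta$ and $\omega$ also handle this linear term. The complete proof is in Section A.

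### 2.3. Practical Issues

Conditions (a) and (b) are the usual strict complementarity and second-order conditions. Condition (c) holds whenever $(\bar Q-H)_F$ is nonsingular, so for $H=\tilde Q+(s+\tau)I$ it excludes at most finitely many values of $\tau$. For DisDCA it is automatic, because $\bar Q-H$ is negative semidefinite. Lee & Roth (2015) suggested adding line search to DisDCA. When its $H$ is positive definite, part 2 shows that near such a solution this can lose at most one iteration.

Theorem 2.2 also covers random participation. Suppose that each machine multiplies its direction by a random weight, independent of the past, with a common mean $\eta>0$. Without bounds, the mean iterate follows the fixed-step run. By Jensen's inequality, the expected gap is at least $G_t(\eta)\ge G_t$.

All our results assume that (2) is solved exactly. They do not cover the single shuffled pass used in the experiments of Lee & Roth (2015).

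## 3. Related Works

The closest work is Lee & Roth (2015), whose algorithm we analyze. Lee & Chang (2020) extend it to general regularized risk minimization and inexact sub-problem solutions, and Hsieh et al. (2016) use a similar line search for kernel machines. Ma et al. (2015) analyze the two fixed-step methods. These works bound the error of each method separately, and such bounds do not order the actual errors.

Without bounds, the iteration is preconditioned steepest descent. The classical estimate of Kantorovich gives it the same worst-case factor as the step $2/(\lambda_{\min}+\lambda_{\max})$. De Klerk et al. (2017) prove that factor for all smooth strongly convex functions by combining the line search conditions with multipliers. Our $\omega$ is a multiplier in the same sense. The difference is that our inequality preserves the whole spectral distribution and changes the comparison step after each iteration. For quadratics, Kantorovich's estimate follows from one choice of $\eta$ in Theorem 2.2. To our knowledge, the comparison with all fixed steps at all finite times is new.

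Akaike (1959) described the limiting zigzag of steepest descent, and Yu (2023) completed that analysis by determining the best asymptotic rate outside a null set of starting points. Those results limit what line search can gain in the long run, while ours say that it never loses. Under power-law spectral conditions, Gilyazov & Gol'dman (2000) prove upper bounds for steepest descent, and Velikanov & Yarotsky (2024) show that the exponent is tight. Corollary 2.4 determines the leading constant under the classical source condition.

Nonconstant schedules can be much faster than either method (Young, 1953). We make no claim that exact line search is optimal among all step size rules.

## 4. Examples

The two examples below show that a larger decrease in each iteration does not in general give a better run. Both are L2-SVM problems with $K=2$ and $\tau=0$. We write $\rho=1-\delta$ and let $\delta>0$ be small.

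Any positive definite matrix is the Hessian of an L2-SVM dual once $C$ is large enough. Any linear term with negative coefficients can be turned into $-\mathbf 1^T\boldsymbol\alpha$ by rescaling the variables. This rescaling preserves the constraints and commutes with the iterations, because $H$ is the block-diagonal part of $\bar Q$.

**Proposition 4.1** *Suppose that each machine has its own step size, and that the two steps are optimized jointly in every iteration. There is a problem with three instances on which this rule, started from $\mathbf 0$, needs $\Omega(\delta^{-1}\log\delta^{-1})$ iterations to reach the gap $\delta^2$, while DSVM-AVE needs $O(\log\delta^{-1})$. The bounds affect neither run.*

**Proof:** Let $\bar Q$ have unit diagonal, $\bar Q_{1,3}=\bar Q_{3,1}=\rho$, and zeros elsewhere. Place instances 1 and 2 on the first machine. Then $H=I$, $\boldsymbol\alpha^*=(\frac1{1+\rho},1,\frac1{1+\rho})$, and

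$$\boldsymbol\alpha+\Delta\boldsymbol\alpha=(1-\rho\alpha_3,\ 1,\ 1-\rho\alpha_1)\qquad\text{for }\boldsymbol\alpha\in[0,1]^3.$$

The initial error involves only the eigenvalues $1$ and $1+\rho$. Hence $G_t(1/2)\le4^{-t}G_0$, with $G_0\le3/2$.

The joint search first minimizes $f(h_1,h_1,h_2)$, which gives $h_1=(2-\rho)/(2-\rho^2)$ and $h_2=2\delta/(2-\rho^2)$. Both lie in $(0,1)$. From then on, one machine has a zero direction and the other minimizes over its block, in alternation. The gap after two iterations is

$$\tfrac12(1-\rho^2)(h_2-\alpha_3^*)^2=(\tfrac14+o(1))\delta,$$

and each later iteration multiplies it by $\rho^2$. ■

**Proposition 4.2** *There are a problem with two instances and a feasible starting point from which DSVM-AVE and Armijo backtracking reach the gap $\delta^2$ in two iterations, while exact line search needs $\Omega(\delta^{-1}\log\delta^{-1})$. The Armijo rule is that of Lee & Roth (2015): halve the step, starting from one, until the decrease is at least $0.1$ times its linear prediction.*

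**Proof:** Let $\bar Q=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$, with one instance per machine. Choose the linear term so that $\boldsymbol\alpha^*=(1,2)$. Writing $\boldsymbol u=\boldsymbol\alpha-\boldsymbol\alpha^*$, we have

$$\boldsymbol u+\Delta\boldsymbol\alpha=\bigl(\max(-1,-\rho u_2),\ \max(-2,-\rho u_1)\bigr).$$

Start from $\boldsymbol u^0=(6,1+6\rho)/5$. Then $\Delta\boldsymbol\alpha^0=-(11,1+12\rho)/5$, and $\eta_0^*\to13/24$ as $\delta\to0$.

The step $1/2$ gives $\boldsymbol u^1=(1,1)/10$ and $\boldsymbol u^2=\delta(1,1)/20$, so $G_2(1/2)\le\delta^2/200$. The Armijo rule accepts $\eta$ exactly when $\eta\le1.8\eta_t^*$. At $\boldsymbol u^0$ and $\boldsymbol u^1$ this threshold tends to $0.975$ and $0.9$, so the rule also takes the step $1/2$ twice.

Exact line search instead gives $\boldsymbol u^1\to(1,-1)/120$. The point of the search line with $u_1+u_2=0$ has the same limit, and its gap is $\delta\|\boldsymbol u\|^2/2$. Since $G\ge\delta\|\boldsymbol u\|^2/2$ on all of $\mathbf R^2$, every point with gap at most $G_1$ has $\|\boldsymbol u\|<1/50$. The bounds therefore play no further role.

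Each new direction is now the negative gradient, which is orthogonal to the preceding direction. The directions are thus alternately perpendicular and parallel to $\Delta\boldsymbol\alpha^0$. The two resulting step sizes tend to $290/4$ and $290/576$, so both are below $73$ for small $\delta$. A step $\eta$ multiplies $u_1-u_2$ by $1-\eta\delta$. Hence, for $t\ge1$,

$$G_t\ge\frac\delta4(u_1^t-u_2^t)^2\ge\frac\delta{15000}(1-73\delta)^{2t}.\qquad■$$

Some restriction on the starting point in Theorem 2.5 is therefore necessary. The example also shows that Corollary 2.3 of Lee & Roth (2015) holds for convergence bounds but not for individual runs.

## 5. Conclusions

We have shown that the step size that is optimal for one iteration also beats every fixed step size over a whole run on a convex quadratic. For the SVM dual, this comparison survives with a small loss near a nondegenerate solution and can fail badly elsewhere. We do not know whether condition (c) or the factor $(L-1)^2$ in Theorem 2.5 is necessary. It also remains open whether a similar comparison holds for randomized inexact local solvers.

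## Supplementary Materials

## A. Proof of Theorem 2.5

We consider feasible points with gap $G\le\bar\epsilon\le1$, and reduce $\bar\epsilon$ as needed. All constants depend only on the problem, $H$ and $L$. If line search has already reached the solution, there is nothing to prove, so we assume it has not.

### A.1. The Iteration Near the Solution

Let $\boldsymbol u=\boldsymbol\alpha-\boldsymbol\alpha^*$ and $\boldsymbol g^*=\nabla f(\boldsymbol\alpha^*)$. The optimality conditions give

$$G=\tfrac12\|\boldsymbol u\|_{\bar Q}^2+m,\qquad m\equiv(\boldsymbol g^*)^T\boldsymbol u=\sum_{i\in B}|g_i^*||u_i|.$$

By (a), $\|\boldsymbol u_B\|=O(m)$. By (b) and the triangle inequality for $\|\cdot\|_{\bar Q}$, it follows that $\|\boldsymbol u\|=O(\sqrt G)$. List the coordinates in $F$ first and define

$$\boldsymbol z=\boldsymbol u_F+Z\boldsymbol u_B,\qquad \boldsymbol b=(-Z\boldsymbol u_B,\ \boldsymbol u_B),\qquad M=H_F^{-1}\bar Q_F.$$

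Then $\boldsymbol u=(\boldsymbol z,\mathbf 0)+\boldsymbol b$, with $\|\boldsymbol z\|=O(\sqrt G)$ and $\|\boldsymbol b\|=O(m)$.

We claim that $\boldsymbol d=-(M\boldsymbol z,\mathbf 0)-\boldsymbol b$ solves (2). The point $\boldsymbol\alpha+\boldsymbol d$ agrees with $\boldsymbol\alpha^*$ on $B$ and is strictly between the bounds on $F$. By (c),

$$(\nabla f(\boldsymbol\alpha)+H\boldsymbol d)_F=\bigl((\bar Q-H)_{F,B}-(\bar Q-H)_FZ\bigr)\boldsymbol u_B=\mathbf 0.$$

Also, $(\nabla f(\boldsymbol\alpha)+H\boldsymbol d)_B=\boldsymbol g_B^*+O(\sqrt G)$ has the signs of $\boldsymbol g_B^*$. These are the optimality conditions of (2). A step $\eta$ therefore acts as

$$(\boldsymbol z,\boldsymbol b,m)\mapsto\bigl((I-\eta M)\boldsymbol z,\ (1-\eta)\boldsymbol b,\ (1-\eta)m\bigr). \tag{9}$$

The eigenvalues $\lambda_i$ of $M$ lie in $(0,L]$. Define the weights $\nu_i$ of $\boldsymbol z$ as in (7), using $H_F$ and $\bar Q_F$. Then

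$$G(\boldsymbol\alpha+\eta\boldsymbol d)=\sum_i\nu_i(1-\eta\lambda_i)^2+(1-\eta)m+h(\eta), \tag{10}$$

where

$$h(\eta)=(1-\eta)\,\boldsymbol b^T\bar Q\,\bigl((I-\eta M)\boldsymbol z,\mathbf 0\bigr)+\tfrac12(1-\eta)^2\|\boldsymbol b\|_{\bar Q}^2.$$

By the bounds on $\boldsymbol z$ and $\boldsymbol b$, there is a constant $c_1$ such that, with $\varepsilon\equiv c_1\sqrt G\le1/2$,

$$|h(0)|\le\varepsilon m\qquad\text{and}\qquad|h'(\eta)|\le\varepsilon m\quad\text{for }0\le\eta\le1. \tag{11}$$

If $m=0$, then $h\equiv0$ and the search line stays in the subspace $\boldsymbol u_B=\mathbf 0$. Its minimizer satisfies $\frac12\|\boldsymbol u_F\|_{\bar Q_F}^2\le G$, so it is feasible and the step is not truncated. From such a point, line search and every safe fixed step are unconstrained iterations in the variables $F$. Theorem 2.2 gives part 1.

If $m>0$, then (9) shows that the largest feasible step is one. A truncated step thus equals one and makes $m$ zero from then on. Hence at most one step is truncated.

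We also need linear convergence. The exact step decreases $f$ at least as much as the step $1/L$. Comparing $\boldsymbol d$ in (2) with the feasible directions $-\kappa\boldsymbol u$ gives

$$f(\boldsymbol\alpha+\boldsymbol d/L)-f(\boldsymbol\alpha)\le\frac1L\Bigl(\nabla f(\boldsymbol\alpha)^T\boldsymbol d+\tfrac12\|\boldsymbol d\|_H^2\Bigr)\le\frac1L\min_{0\le\kappa\le1}\Bigl(-\kappa G+\tfrac{\kappa^2}2\|\boldsymbol u\|_H^2\Bigr).$$

Since $\|\boldsymbol u\|_H^2=O(G)$, there is a constant $c_2\in(0,1)$ with $G_{j+1}\le(1-c_2)G_j$. Writing $\varepsilon_j=c_1\sqrt{G_j}$, we conclude that

$$\prod_{j\ge0}\frac{1+\varepsilon_j}{1-\varepsilon_j}=1+O(\sqrt{G_0}). \tag{12}$$

### A.2. Exchanging One Step

For $k\ge1$, define

$$V_k(\boldsymbol z,m,\eta)=\sum_i\nu_i(1-\eta\lambda_i)^{2k}+m(1-\eta)_+^k,$$

and let $V_0=\sum_i\nu_i+m$. By (10) and (11),

$$(1-\varepsilon)V_0\le G\le(1+\varepsilon)V_0. \tag{13}$$

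**Lemma A.1** *Let an exact step $a$ take $(\boldsymbol z,m)$ to $(\boldsymbol z^+,m^+)$, and let $k\ge1$ and $\eta>0$. If the step is not truncated, or if $\eta\le a$, then some $\zeta>0$ satisfies*

$$V_{k-1}(\boldsymbol z^+,m^+,\zeta)\le\frac{1+\varepsilon}{1-\varepsilon}\,V_k(\boldsymbol z,m,\eta).$$

*If $\eta\le a$, we can take $\zeta\le\eta$.*

**Proof:** Put $\tilde m=m-h'(a)$. If $m=0$, then $\tilde m=0$. Otherwise $a\le1$, and (11) applies. In both cases $(1-\varepsilon)m\le\tilde m\le(1+\varepsilon)m$. The derivative of (10) at $a$ equals $-\pi$, where

$$\pi=2\sum_i\nu_i\lambda_i(1-a\lambda_i)+\tilde m.$$

Thus $\pi\ge0$, with equality if the step is not truncated. We claim that

$$V_k(\boldsymbol z,\tilde m,\eta)-V_{k-1}\bigl(\boldsymbol z^+,(1-a)\tilde m,\zeta\bigr)\ge\omega\pi. \tag{14}$$

For $k\ge2$, take $\zeta$ and $\omega$ from Lemma 2.1 with $t=k$. Sum (4) with weights $\nu_i$ and, if $m>0$, add $\tilde m$ times (5). For $k=1$, take $\zeta=\eta$ and $\omega=a-\eta$. Then (14) follows from $(1-\eta)_+\ge1-\eta$ and the tangent inequality at $a$ for the convex function $\eta\mapsto\sum_i\nu_i(1-\eta\lambda_i)^2+(1-\eta)\tilde m$.

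Under either hypothesis of the lemma, $\omega\pi\ge0$. Replacing $\tilde m$ by $m$ in the two terms of (14) costs at most the factors $1+\varepsilon$ and $1/(1-\varepsilon)$. ■

### A.3. Comparing the Runs

Let $\eta$ be safe. Its run stays in the region where (9) holds, and $\eta\le1$ if $m^0>0$. Hence $V_t(\boldsymbol z^0,m^0,\eta)$ is the value of $V_0$ at the $t$-th fixed-step iterate. By (13),

$$V_t(\boldsymbol z^0,m^0,\eta)\le G_t(\eta)/(1-\varepsilon_0). \tag{15}$$

For part 2, apply Lemma A.1 along the line search run with $k=t,t-1,\dots,1$, each time replacing the comparison step by the new $\zeta$. This is allowed if no step is truncated. It is also allowed if $\eta\le1/L$, because every exact step is at least $1/L$ and so the comparison step never increases. Combining the resulting bound with (12), (13) and (15) gives $G_t\le\theta G_t(\eta)$.

For part 3, if none of the first $t$ steps is truncated, use part 2 and $G_{t+1}\le G_t$. Otherwise, proceed as above but leave $k$ and the current comparison step $\zeta$ unchanged at the truncated step. That step has $a=1$ and $m^+=0$, and it multiplies each $\nu_i$ by $(1-\lambda_i)^2$. Therefore

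$$V_k(\boldsymbol z^+,0,\zeta)\le\max\{1,(L-1)^2\}\,V_k(\boldsymbol z,m,\zeta).$$

Lemma A.1 applies to all other steps, so $k$ reaches zero after $t+1$ iterations. Part 3 now follows from (12), (13) and (15).

Finally, choose $\bar\epsilon$ so that $(1-c_2)(1+c\sqrt{\bar\epsilon})\le1$. One further iteration then removes the factor $\theta$. ■
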